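# On the Price of Job-by-Job Scheduling on Related Machines under Arbitrary Precedence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schedulers for multi-task jobs often sort the jobs and then append their tasks, one job at a time, to the machine queues. For precedence-constrained jobs on $m$ related machines, Aggarwal, Lan, Subramaniam, and Xu gave such an algorithm with approximation ratio $O(1+m/D)$, where $D$ is the task-skewness product. This paper determines the worst-case loss that is inherent in this design. We construct instances on which every job-by-job schedule has weighted completion time at least $(1-o(1))\ln\ln(m/D)$ times the optimum, as $m/D\to\infty$. The bound needs no complexity assumption, so a job-by-job algorithm can guarantee a constant ratio only when $D=\Omega(m)$. The bound is tight up to a constant factor. With $\rho=4+m/D$, any given schedule, even a preemptive one, can be converted in polynomial time into a job-by-job schedule in which each completion time grows by a factor $O(\log\log\rho)$. If each job may visit each machine up to $b$ times, the worst-case loss is $\Theta(\log(2+\log\rho/\log(b+1)))$. The same arguments show that the power of preemption for precedence-constrained jobs on related machines is $\Theta(\log\log m)$.

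**Index Terms**—Related Machine Scheduling, Precedence Constraints, Permutation Schedule, Power of Preemption, Lower Bound.

## I. Introduction

A job in a data-processing cluster consists of many parallel tasks, and it may have to wait for other jobs to finish. A convenient way to schedule such jobs is to separate two decisions. A job scheduler fixes an order, and a task scheduler takes the jobs in this order and appends their tasks to first-in-first-out machine queues. The result is a *permutation schedule*, in which all machines see the jobs in one common order.

The algorithm S-PC of Aggarwal, Lan, Subramaniam, and Xu [1] has this form. It orders the jobs by a linear program and places each task where it finishes earliest. For weighted completion time, its ratio is $2(1+(m-1)/D)$, plus one if there are release times. Here $D$ is the smallest ratio, over all jobs, of the size of a job to the size of its largest task. The ratio is constant for $D=\Omega(m)$, and [1] leaves better bounds for smaller $D$ open. One could try a stronger linear program, a different order, or a better placement rule. In this paper, we ask how far any such change can go.

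The cost of a common order is understood in other models. In the concurrent open shop without precedence constraints, it is nothing [2]. For clusters of unit-speed machines, again without precedence constraints, Murray, Khuller, and Chao [3] place it between $1.2$ and $3$. In flow shops it grows as a square root [4], [5]. For related machines with precedence constraints, Chudak and Shmoys [6] and Li [7] give $O(\log m)$- and $O(\log m/\log\log m)$-approximations. Bazzi and Norouzi-Fard [8] rule out constant ratios in polynomial time under a hardness hypothesis. Our lower bound is of a different kind, since it holds for job-by-job algorithms with unlimited running time.

Our question is closely tied to the *power of preemption*, the worst-case ratio of the non-preemptive optimum to the preemptive optimum. For the makespan of independent jobs, it is $2-1/m$ on related machines (see [9]) and $4$ on unrelated machines [10]. The linear program behind [6], [7] is also valid for preemptive schedules, so with precedence constraints the ratio is $O(\log m/\log\log m)$. We know of no earlier superconstant lower bound for this ratio or for the cost of a common order on related machines. Table I compares the results.

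**Table I.** Worst-case ratios, with $\rho=4+m/D$.

| Schedules compared | Setting | Reference | Ratio |
|---|---|---|---|
| Permutation vs. optimal | Unit-speed clusters, no precedence | [3] | Between $1.2$ and $3$ |
| Permutation vs. optimal | Related machines, arbitrary graphs | [1] | $O(1+m/D)$ |
| Permutation vs. optimal | Related machines, arbitrary graphs | This paper | $\Theta(\log\log\rho)$ |
| $b$ visits vs. optimal | Related machines, arbitrary graphs | This paper | $\Theta\big(\log\big(2+\frac{\log\rho}{\log(b+1)}\big)\big)$ |
| Non-preemptive vs. preemptive | Related machines, no precedence, makespan | See [9] | $2-1/m$ |
| Non-preemptive vs. preemptive | Related machines, arbitrary graphs | From [6], [7] | $O(\log m/\log\log m)$ |
| Non-preemptive vs. preemptive | Related machines, arbitrary graphs | This paper | $\Theta(\log\log m)$ |

The main contributions of the paper are as follows.

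- We show that permutation schedules can lose a factor $(1-o(1))\ln\ln(m/D)$. This holds with zero release times, a series-parallel graph, and equal task sizes within each job.
- We give a matching conversion of arbitrary schedules into permutation schedules. List scheduling pays once for each speed class, whereas the conversion pays only the logarithm of their number. It needs a schedule as input and is not by itself an approximation algorithm.
- We determine how much interleaving removes the loss. A constant factor is guaranteed exactly when each job may visit each machine $(m/D)^{\Omega(1)}$ times.
- We determine the power of preemption on related machines with precedence constraints, up to a constant factor.

Several tools are borrowed. Geometrically scaled groups of machines appear in the hardness construction of [8], and list scheduling within speed classes is from [6]. We spread each job over its time window in the spirit of the average-rate rule of Yao, Demers, and Shenker [11]. We control the resulting overload by a dyadic form of the John–Nirenberg inequality [12]. We also use doubling [13], filtering and flow rounding [14], [15], and random delays [16].

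Section II gives the model and the main theorem, and Section III proves the lower bounds. Section IV develops the conversion framework, which Sections V and VI apply to permutation schedules and to $b$ visits.

## II. System Model and Problem Formulation

We use the model of [1]. There are $m$ machines with speeds $v_1\ge\dots\ge v_m>0$ and total speed $\mu$. Job $j$ has a weight $w_j\ge0$, a release time $r_j\ge0$, and a set of tasks with positive sizes. Its total size is $p_j$, and its largest task has size $p_{j,1}$. A task of size $p$ takes time $p/v_l$ on machine $l$. The task-skewness product is $\min_j p_j/p_{j,1}$.

Tasks of the same job may run in parallel. Precedence constraints form a directed acyclic graph on the jobs. An edge $(i,j)$ means that no task of $j$ may start until all tasks of $i$ are complete. We write $C_j$ for the completion time of job $j$. The objective is either $\sum_j w_jC_j$ or the makespan $\max_jC_j$.

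Schedules are non-preemptive unless stated otherwise. In a preemptive schedule, a task may be interrupted and resumed on any machine, but it never runs on two machines at once.

**Definition 1.** A schedule is a *permutation schedule* if there is a topological order of the jobs such that every machine runs its tasks in that order. A *visit* of a job to a machine is a maximal run of its tasks in the sequence of tasks on that machine, ignoring idle time. In a *$b$-visit schedule*, every job visits every machine at most $b$ times.

S-PC produces permutation schedules, and every permutation schedule is a $1$-visit schedule. We consider three suprema over instances with $m$ machines and task-skewness product at least $D\ge1$:

- $\Gamma_{\rm perm}$ is the ratio of the best permutation schedule to the optimum.
- $\Gamma_b$ is the ratio of the best $b$-visit schedule to the optimum.
- $\Gamma_{\rm pmtn}$ is the ratio of the optimum to the preemptive optimum.

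Throughout, $\log$ has base two, $H_n=1+\frac12+\dots+\frac1n$, and

$$\rho=4+\frac mD,\qquad x=\frac{\log\rho}{\log(b+1)}.$$

**Theorem 1.** *For both objectives, with or without release times,*

$$\Gamma_{\rm perm}=\Theta(\log\log\rho),\qquad \Gamma_{\rm pmtn}=\Theta(\log\log\rho),\qquad \Gamma_b=\Theta(\log(2+x)),$$

*with absolute constants. As $\rho\to\infty$, both $\Gamma_{\rm perm}$ and $\Gamma_{\rm pmtn}$ are at least $(1-o(1))\ln\ln\rho$.*

For $D=1$, splitting every job into single-task jobs does not change the feasible schedules. Thus, the power of preemption for the classical problem $Q|prec|C_{\max}$ is $\Theta(\log\log m)$.

## III. Proof of the Lower Bounds

In this section, we prove the following result and derive the lower bounds of Theorem 1 from it.

**Theorem 2.** *Let $\kappa\ge2$, $q\ge5\kappa$, and $b,D\ge1$ be integers. There are two instances with $\kappa$ distinct speeds, zero release times, and series-parallel precedence, in which every job consists of at least $D$ equal tasks, such that:*

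1. *The first has at most $D(bq^8)^{2\kappa}$ machines, and every $b$-visit schedule has makespan at least $H_\kappa-5\kappa/q$ times the optimum.*
2. *The second has at most $Dq^{22\kappa}$ machines, and every non-preemptive schedule has makespan at least $H_\kappa-5\kappa/q$ times the preemptive optimum.*

The idea is to let a sequence of small blocks leave each speed class idle in turn. An optimal schedule fills these short gaps with large jobs. A schedule with few visits must instead keep machines away from the small blocks while the large jobs run. The resulting losses add up over the levels of a recursion.

### A. The Instances

For the second instance, set $b=q^3$. In both, let $N=bq^5$ and $\lambda=bq^8$. For $k=1,\dots,\kappa$, class $k$ consists of $m_k=D\lambda^{2(k-1)}$ machines of speed $\lambda^{1-k}$. Its total speed is $c_k=D\lambda^{k-1}$, and there are at most $D\lambda^{2\kappa}$ machines in all. The proof also allows any number of extra machines of speed $\lambda^{-\kappa}$.

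Let $T_1=1$ and $T_n=NnT_{n-1}$. For every nonempty $A\subseteq\{1,\dots,\kappa\}$, with $n=|A|$, we define a *block* $G_A$.

If $A=\{k\}$, the block is a single job, called its *$k$-filler*. It has $m_k$ tasks, each taking time $1$ on class $k$.

If $n\ge2$, a *period* is a series composition of one copy of $G_{A\setminus\{k\}}$ for each $k\in A$. The *spine* is a series composition of $N$ periods. The block $G_A$ is the parallel composition of the spine and one job for each $k\in A$, called the *$k$-filler* of the block:

- In the first instance, the $k$-filler has $Nm_k$ tasks, each taking time $T_{n-1}$ on class $k$.
- In the second instance, it has $m_k$ tasks, each taking time $NT_{n-1}$ on class $k$.

In all cases, the $k$-filler has total size $c_kT_n/n$, and each of its tasks takes time at least $T_n/(N\kappa)$ on class $k$. The whole instance is $G_{\{1,\dots,\kappa\}}$.

**Lemma 1.** *The block $G_A$ can be run in time $T_n$ on the classes in $A$. The schedule is non-preemptive in the first instance and preemptive in the second.*

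*Proof.* The case $n=1$ is immediate. For $n\ge2$, run the $Nn$ blocks of the spine in order, each in time $T_{n-1}$ by induction. Class $k$ is free during each of the $N$ copies of $G_{A\setminus\{k\}}$. During each such copy, every machine of class $k$ runs one task of the $k$-filler in the first instance, or a $1/N$ fraction of its own task in the second. ∎

From now on, fix a $b$-visit schedule of the first instance or any non-preemptive schedule of the second.

### B. Step 1 for the Proof of Theorem 2

We first show that the fillers must mostly use their own classes.

**Lemma 2.** *Suppose a copy of $G_A$ is executed within an interval of length $\nu<q^2T_n$. For each $k\in A$, its $k$-filler occupies machines of class $k$ for a total time of at least $m_k(1/n-1/q)T_n$, and visits each of them at most $b$ times.*

*Proof.* On a slower machine, one task of the filler would take time at least $\lambda T_n/(N\kappa)\ge q^2T_n$, which is impossible. The faster machines have total speed at most $c_k/(\lambda-1)\le c_k/q^3$, so they do at most $c_kT_n/q$ work in the interval. The remaining work, at least $c_k(1/n-1/q)T_n$, is done on class $k$. This gives the first claim.

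The second claim is an assumption in the first instance. In the second instance, each task takes time $T_n/n$ on class $k$, so a machine runs at most $q^2n\le b$ of them. ∎

### C. Step 2 for the Proof of Theorem 2

Given $A$, assign weight $1/(|A|m_k)$ to each machine of class $k\in A$, and weight zero to all other machines. The weights sum to one. For a set $Y$ of jobs, let $f_A(Y)$ be the weight of the machines that run at least one task of $Y$. Put $h_n=H_n-4n/q$, and note that $0<h_n\le q$.

**Lemma 3.** *If a copy $X$ of $G_A$ is executed within an interval of length $\nu$, then*

$$\nu\,\big(f_A(X)+1/q\big)\ \ge\ h_nT_n.$$

*Proof.* If $\nu\ge q^2T_n$, the left side is at least $qT_n$ and we are done. Hence, we may apply Lemma 2. For $n=1$, it gives $\nu f_A(X)\ge1-1/q$, as required.

Let $n\ge2$, and use induction on $n$. Since the spine is a series composition, the interval can be cut into $Nn$ consecutive parts, each containing the execution of one spine block. The *interval of a period* $P$ is the union of its $n$ parts. Let $\nu_P$ be its length.

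Put $z_k=f_{A\setminus\{k\}}(P)+1/q$. By induction, the part containing the copy of $G_{A\setminus\{k\}}$ in $P$ has length at least $h_{n-1}T_{n-1}/z_k$. The average of $z_k$ over $k\in A$ is $f_A(P)+1/q$. The inequality between the arithmetic and harmonic means therefore gives

$$\nu_P\,\big(f_A(P)+1/q\big)\ \ge\ nh_{n-1}T_{n-1}=h_{n-1}T_n/N. \tag{1}$$

For a machine of class $k\in A$, call the $k$-filler of $X$ its *own filler*. Let $\phi_P$ be the weighted sum, over the machines, of the time spent on their own fillers during the interval of $P$. By Lemma 2,

$$\sum_P\phi_P\ \ge\ (1/n-1/q)T_n. \tag{2}$$

Call a machine *shared in $P$* if it contributes to $\phi_P$ and also runs a task of $P$. Let $\psi_P$ be the weight of these machines. On a shared machine, take a task of its own filler that overlaps the interval of $P$. A task of $P$ comes before or after it, so the visit containing it starts or ends strictly inside that interval. A machine has at most $2b$ starts and ends of visits of its own filler. Hence,

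$$\sum_P\psi_P\ \le\ 2b. \tag{3}$$

Every machine contributing to $\phi_P$ is used by $X$, and is either shared in $P$ or not used by $P$. Thus, $\phi_P\le\nu_P(f_A(X)-f_A(P)+\psi_P)$. Combining this with (1), we obtain

$$\nu_P\,\big(f_A(X)+1/q\big)\ \ge\ h_{n-1}T_n/N+\phi_P-\nu_P\psi_P. \tag{4}$$

We use (4) for the periods with $\nu_P\le T_n/(bq)$. There are at most $bq^3=N/q^2$ other periods, and for them we use only $\nu_Pf_A(X)\ge\phi_P$. Summing over all periods and applying (2) and (3),

$$\nu\,\big(f_A(X)+1/q\big)\ \ge\ \Big[h_{n-1}\Big(1-\frac1{q^2}\Big)+\frac1n-\frac1q-\frac2q\Big]T_n\ \ge\ h_nT_n,$$

where the last step uses $h_{n-1}\le q$. ∎

### D. Step 3 for the Proof of Theorem 2

Apply Lemma 3 to the whole instance. Since $f_A\le1$ and $h_\kappa\le\kappa$, the makespan is at least

$$\frac{h_\kappa T_\kappa}{1+1/q}\ \ge\ \Big(H_\kappa-\frac{5\kappa}q\Big)T_\kappa.$$

Together with Lemma 1, this proves Theorem 2. ∎

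### E. Extension to Given $m$ and $D$ and to Weighted Completion Time

All three ratios are at least one, so we may assume that $x$ is large when bounding $\Gamma_b$, and that $\rho$ is large when bounding the other two. Apply Theorem 2 with $\lceil D\rceil\le2D$ and $q=5\kappa$. Since $bq^8\le(b+1)^{1+8\log q}$, the first instance has at most $m$ machines whenever

$$2\kappa\,\big(1+8\log(5\kappa)\big)\ \le\ \frac{\log(m/(2D))}{\log(b+1)}.$$

The right side is at least $x/2$, so we can take $\kappa=\Omega(x/\log x)$. Adding extra machines to reach exactly $m$, we get

$$\Gamma_b\ \ge\ H_\kappa-1\ \ge\ \ln x-\ln\ln x-O(1).$$

In particular, $\Gamma_{\rm perm}\ge\Gamma_1\ge(1-o(1))\ln\ln\rho$. The second instance allows $\kappa=\Omega(\log\rho/\log\log\rho)$ and gives the same bound for $\Gamma_{\rm pmtn}$.

For weighted completion time, give all jobs weight zero and add a final job of weight one. It succeeds every other job and has $\lceil D\rceil$ equal, arbitrarily small tasks. Using sufficiently many such final jobs gives the same suprema with unit weights. This proves the lower bounds of Theorem 1.

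## IV. Conversion Framework

In this section, we develop the tools for both upper bounds. We are given a feasible, possibly preemptive, schedule $\mathcal S$ of an instance with task-skewness product at least $D$.

### A. Reduction to Makespan

**Lemma 4.** *Suppose that, for every subset of the jobs and every power of two $T$, a schedule of length at most $T$ can be converted into a permutation schedule of length at most $\alpha T$. Then $\mathcal S$ can be converted into a permutation schedule in which every completion time grows by a factor of at most $4\alpha$. The same holds for $b$-visit schedules, and also when all input schedules are required to be non-preemptive.*

*Proof.* For each integer $i$, convert the restriction of $\mathcal S$ to the jobs with $2^{i-1}<C_j\le2^i$. Run the resulting schedules one after another, in increasing order of $i$. This respects precedence constraints and release times. A job in group $i$ completes by time $2\alpha2^i<4\alpha C_j$. Each job belongs to one group, so concatenation preserves both kinds of schedule. ∎

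We therefore assume that $\mathcal S$ lies in $[0,T]$, where $T$ is a power of two. The *window* of job $j$ is the interval $[S_j,C_j]$ from its first start to its completion in $\mathcal S$. Let $L_j=C_j-S_j$.

A *dyadic interval* has the form $[a2^i,(a+1)2^i)$ for integers $a$ and $i$. Choose a dyadic interval $I_j$ inside the window of $j$ with $|I_j|>L_j/4$. One exists with length equal to the power of two in $(L_j/4,L_j/2]$.

### B. Speed Classes

Let $\theta=\min\{v_1,\mu/D\}$. We have $p_{j,1}\le v_1L_j$ and $p_{j,1}\le p_j/D\le\mu L_j/D$. Thus,

$$p_{j,1}\le\theta L_j. \tag{5}$$

This bound and the choice of $K$ below are the only places where $D$ enters.

Let $K=\lceil\log(2\rho)\rceil$ and $s_k=\theta2^{-k}$. Class $M_0$ consists of the machines with speed at least $\theta$, and it is nonempty. For $1\le k\le K$, class $M_k$ consists of the machines with speed in $[s_k,2s_k)$. Let $m_k$ and $c_k$ be the size and total speed of $M_k$. Note that $c_k\le2m_ks_k$ for $k\ge1$, and that $\sum_{k\ge1}s_k\le\theta\le c_0$.

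The remaining machines have speed below $s_K\le\mu/(2m)$, so their total speed is below $\mu/2$. Attach them one at a time to machines in the classes, always choosing a machine $l$ whose attached machines have total speed below $v_l$. Such a machine exists because the classes have total speed above $\mu/2$. In the end, the speed attached to $l$ is at most $2v_l$.

Let $M_k^+$ be $M_k$ together with the machines attached to it. Its total speed is at most $3c_k$. For $k\ge1$, all its machines have speed below $2s_k$.

If $Q$ is a dyadic interval, the windows of all jobs with $I_j\subseteq Q$ lie in one interval of length $7|Q|$. Hence,

$$\text{the work done by }\mathcal S\text{ on }M_k^+\text{ for jobs with }I_j\subseteq Q\text{ is at most }21c_k|Q|. \tag{6}$$

### C. Dispatching with a Clock

A *plan* consists of a number $R\ge1$, disjoint *pools* of machines, and a partition of the tasks into ordered *batches*. Each batch has a pool and a *slot* $[\tau,\tau+\ell)$, with two properties:

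- The slot lies in the window of every job that has a task in the batch.
- Every machine of the pool can process the whole batch in time at most $R\ell$.

To execute a plan, list the batches in non-decreasing order of $\tau$. A clock starts at zero and advances at rate $1/R$. When it reaches the value $\tau$ of the next batch, that batch is launched on an idle machine of its pool. If there is none, the clock stops until one becomes idle. We call this a *stall* on that pool.

**Lemma 5.** *Executing a plan gives a feasible non-preemptive schedule. While a batch is running, the clock lies in its slot. The makespan is at most $RT$ plus the total stall time. The stall time on a pool is at most the total size of its batches divided by its total speed.*

*Proof.* A batch is launched at clock value $\tau$. The clock needs time at least $R\ell$ to reach $\tau+\ell$, so the batch is then complete. For an edge $(i,j)$, all tasks of $i$ are therefore complete when the clock reaches $C_i\le S_j$, and no task of $j$ is launched earlier. Release times are respected because real time is never smaller than the clock value.

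All batches are complete when the clock reaches $T$, which gives the makespan bound. During a stall on a pool, all its machines are busy, which gives the last claim. ∎

### D. Bounding the Overlap

The next lemma is a dyadic form of the John–Nirenberg inequality [12]. We include the proof.

**Lemma 6.** *Let $Q_1,\dots,Q_n$ be dyadic intervals, with repetitions allowed, and let $d_1,\dots,d_n$ be positive weights. Suppose that*

$$\sum_{i:\,Q_i\subseteq Q}d_i|Q_i|\le\Lambda|Q|\quad\text{for every dyadic interval }Q.$$

*For every $h>0$, the indices can be split into light and heavy ones so that the light intervals containing any one point have total weight at most $h$, and*

$$\sum_{i\text{ heavy}}d_i|Q_i|\ \le\ e^{1-h/\Lambda}\sum_id_i|Q_i|.$$

*Proof.* Number the intervals by non-increasing length. Let $\eta_i$ be the sum of $d_{i'}$ over all $i'\le i$ with $Q_{i'}\supseteq Q_i$. For $y\ge0$, define

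$$F=\sum_id_i\mathbf 1_{Q_i},\qquad \Phi(y)=\int(F-y)^+,\qquad U(y)=\sum_{i:\,\eta_i>y}d_i|Q_i|.$$

At a point $z$, the values $\eta_i$ of the intervals containing $z$ are the successive partial sums of $F(z)$. So those with $\eta_i\le y$ have total weight at most $y$. Since every $d_i\le\Lambda$, the others have total weight between $(F(z)-y)^+$ and $(F(z)-y+\Lambda)^+$. Integrating gives $\Phi(y)\le U(y)$ for all $y\ge0$, and $U(y)\le\Phi(y-\Lambda)$ for $y\ge\Lambda$.

The intervals with $\eta_i>y$ lie in the set $\{F>y\}$. Applying the hypothesis to the distinct maximal ones, which are disjoint, we get

$$\Phi(y)\le U(y)\le\Lambda\,|\{F>y\}|=-\Lambda\Phi'(y),$$

where $\Phi'$ is the right derivative. Hence, $\Phi(y)\le e^{-y/\Lambda}\Phi(0)$, and $\Phi(0)=\sum_id_i|Q_i|$.

Call $i$ heavy if $\eta_i>h$. For $h\ge\Lambda$, the claim follows from $U(h)\le\Phi(h-\Lambda)$. For $h<\Lambda$, it is trivial. ∎

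## V. Proof of the Upper Bound for Permutation Schedules

Let $\kappa$ be the number of nonempty classes among $M_1,\dots,M_K$. It is at most $K$ and at most the number of distinct speeds.

**Theorem 3.** *Any given preemptive or non-preemptive schedule can be converted in polynomial time into a permutation schedule in which every completion time grows by a factor $O(\log(\kappa+2))=O(\log\log\rho)$.*

This gives the upper bounds on $\Gamma_{\rm perm}$ and $\Gamma_{\rm pmtn}$. By Lemma 4, it is enough to obtain makespan $O(RT)$ with

$$R=\lceil2500\ln(\kappa+2)\rceil.$$

The first step assigns tasks to classes, the second builds a plan, and the third bounds its stalls.

### A. Step 1 for the Proof of Theorem 3

**Lemma 7.** *The tasks can be assigned to nonempty classes so that, for each $k\in\{0,\dots,K\}$:*

1. *A task of job $j$ assigned to class $k$ has size less than $16s_k|I_j|$.*
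2. *For every dyadic $Q$, the tasks assigned to class $k$ from jobs with $I_j\subseteq Q$ have total size at most $150c_k|Q|$.*

*Proof.* Call class $k$ *eligible* for a task $t$ of job $j$ with size $p$ if $p\le4s_kL_j$. This implies the first property. By (5), class $0$ is always eligible.

If $k$ is ineligible, the machines of $M_k^+$ have speed below $p/(2L_j)$. The task runs on one machine at a time, for a total time of at most $L_j$. So at least half of it is processed on sets $M_k^+$ with $k$ eligible. Let $y_{t,k}$ be the fraction of this eligible work that is done on $M_k^+$. Then $y$ is a fractional assignment to eligible classes. By (6), it satisfies the second property with $42$ in place of $150$.

We round $y$ separately for each integer $a$, considering the tasks with size in $(2^{a-1},2^a]$. Build a network with a node $(k,Q)$ for each class $k$ and each dyadic $Q\subseteq[0,T)$ that contains some $I_j$. Each task $t$ of job $j$ supplies one unit of flow and has an arc to $(k,I_j)$ whenever $y_{t,k}>0$.

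One arc leaves $(k,Q)$. It goes to $(k,\widehat Q)$, where $\widehat Q$ is the dyadic parent of $Q$, or to the sink if $Q=[0,T)$. Its capacity is $\lceil Y\rceil$, where $Y$ is the sum of $y_{t,k}$ over the tasks under consideration with $I_j\subseteq Q$. Since $y$ gives a feasible flow, there is an integral one, and it defines the assignment.

For given $k$, $Q$, and $a$, the assigned size is at most $2^a\lceil Y\rceil$. This is at most twice the fractional size, plus $2^a$ if $Y>0$. When $Y>0$, eligibility gives $2^a<32s_k|Q|$. Summing over $a$, the assigned size is at most

$$84c_k|Q|+64s_k|Q|\le150c_k|Q|.\qquad ∎$$

### B. Step 2 for the Proof of Theorem 3

Order the jobs by the midpoints of their intervals $I_j$, breaking ties arbitrarily. This order $\sigma$ is topological, because each midpoint lies strictly inside its window. Note that a dyadic interval is determined by its midpoint.

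Call a class $k\ge1$ *large* if $m_k\ge R$. The pools are $M_0$ and the large classes.

Every task not assigned to a large class is a batch by itself, with pool $M_0$. Its slot is the right half of $I_j$. By (5), it takes time at most $L_j<4|I_j|\le R|I_j|/2$ on any machine of this pool.

Now fix a large class $k$ and a dyadic interval $I$. List, in the order $\sigma$, the class-$k$ tasks of all jobs with $I_j=I$. Cut this list into batches, extending each batch as long as its size stays at most $Rs_k|I|/2$. By Lemma 7 and $R\ge64$, every batch except the last has size greater than $Rs_k|I|/4$.

A batch of size $p$ gets pool $M_k$. Its slot starts at the midpoint of $I$, and its length is the smallest power of two that is at least $p/(Rs_k)$. This length is at most $|I|/2$, so the slot is a dyadic interval inside $I$.

We have defined a plan. Break ties in its list so that the tasks of each pool appear in the order $\sigma$. Each machine receives a subsequence of the tasks of its pool, so the execution is a permutation schedule.

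### C. Step 3 for the Proof of Theorem 3

By Lemma 7, the total size sent to $M_0$ is at most

$$150c_0T+\sum_{k\ge1}300Rs_kT\ \le\ (150+300R)\,c_0T.$$

So the stall time on $M_0$ is $O(RT)$ by Lemma 5. It remains to consider the large classes.

**Lemma 8.** *The stall time on a large class is at most $1200e\,T/(\kappa+2)$.*

*Proof.* Fix a large class $k$. A batch of size $p$ has a slot of length less than $2p/(Rs_k)$. By Lemma 7, for every dyadic $Q$, the slots created for intervals $I\subseteq Q$ have total length at most

$$600\,m_k|Q|/R. \tag{7}$$

We next bound the total length of all slots contained in a dyadic interval $Q$. Those created for intervals $I\subseteq\widehat Q$ contribute at most $1200m_k|Q|/R$.

Any other slot in $Q$ comes from an interval $I$ with $|I|\ge4|Q|$. It starts at the midpoint of $I$, which is a multiple of $|Q|$ and lies in $Q$. This midpoint is therefore the left endpoint of $Q$, which determines $I$. All batches of $I$ except the last have slots longer than $|I|/4\ge|Q|$. So there is at most one such slot, and it contributes at most $|Q|\le m_k|Q|/R$.

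We may thus apply Lemma 6 to the slots, with unit weights, $\Lambda=1201m_k/R$, and $h=m_k/2$. By (7) for $Q=[0,T)$, the heavy slots have total length at most

$$e^{1-R/2402}\cdot\frac{600m_kT}R\ \le\ \frac{600e\,m_kT}{(\kappa+2)R}.$$

Their batches run for a total time of at most $R$ times this amount.

During a stall on $M_k$, all $m_k$ machines run batches whose slots contain the clock value. At most $m_k/2$ of these slots are light, so at least $m_k/2$ machines run heavy batches. Dividing the running time of the heavy batches by $m_k/2$ proves the lemma. ∎

There are at most $\kappa$ large classes, so their stalls total $O(T)$. By Lemma 5, the makespan is $O(RT)$. The construction uses only sorting, polynomially many flow computations on networks of polynomial size, and list scheduling. This proves Theorem 3. ∎

Theorems 2 and 3 also show that, with $\kappa\ge2$ distinct speeds and any number of machines, both the price of permutation schedules and the power of preemption are $\Theta(\log\kappa)$.

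## VI. Extension to $b$ Visits

The following result completes the proof of Theorem 1.

**Theorem 4.** *For every non-preemptive schedule and every integer $b\ge1$, there is a $b$-visit schedule in which every completion time grows by a factor $O(\log(2+x))$.*

The idea is that extra visits let many neighboring speed classes act as one. We prove the following lemma first.

**Lemma 9.** *Let $g\ge1$ be an integer, and put*

$$\beta=\lceil K/g\rceil,\qquad h=42\ln(\beta+2),\qquad R=\lceil40h+240\rceil.$$

*If $\mathcal S$ is non-preemptive, there is a $(2^gR+1)$-visit schedule of length $O(RT)$.*

*Proof.* Say that a task has class $k$ if $\mathcal S$ runs it on $M_k^+$. Send to the pool $M_0$ all tasks of class $0$ and all tasks of classes with only one machine. Their total size is at most $3c_0T+6\theta T\le9c_0T$.

Divide the other nonempty classes into at most $\beta$ *bands*, each lying within $g$ consecutive indices. For a band $B$, let

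$$u_B=\min_{k\in B}s_k,\qquad \gamma_B=\sum_{k\in B}m_ks_k.$$

A task of job $j$ whose class is in $B$ is *short* if its size is at most $u_BL_j$, and *long* otherwise. Let $W_{j,B}$ be the total size of these short tasks of $j$.

*Removing overloads.* For each band, apply Lemma 6 to the intervals $I_j$ with weights $W_{j,B}/(\gamma_B|I_j|)$, omitting zero weights, and with threshold $h$. By (6), we can take $\Lambda=42$. Since $\sum_jW_{j,B}\le6\gamma_BT$, the short tasks of heavy jobs have total size at most $6e\gamma_BT/(\beta+2)$.

Send these tasks to a pool $\Pi_B$ containing $\lfloor m_k/2\rfloor$ machines from each class $k\in B$. Its total speed is at least $\gamma_B/3$. By Lemma 5, the stalls on all the pools $\Pi_B$ will total at most $18eT$.

*Random slots.* For each band and each light job $j$, group its short tasks greedily into batches of size less than $2u_BL_j$, all but at most one of which have size at least $u_BL_j$. Such a batch chooses class $k\in B$ with probability $m_ks_k/\gamma_B$, and its *range* is $I_j$. Each long task is a batch by itself and keeps its class. Its range is its half-open execution interval in $\mathcal S$.

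A batch of size $p$ in class $k$ gets a slot of length $\ell=p/(Rs_k)$, placed uniformly at random within its range $J$. Different batches choose independently. We have $\ell\le8|J|/R$ for a batch of short tasks and $\ell\le2|J|/R$ for a long task. So $\ell\le|J|/2$, and the slot contains a given point of $J$ with probability at most $2\ell/|J|$.

Fix a point $z$ and a class $k\in B$. We bound the expected number of class-$k$ slots containing $z$. Batches of short tasks contribute at most

$$\frac{2m_k}R\sum_{j\text{ light},\ z\in I_j}\frac{W_{j,B}}{\gamma_B|I_j|}\ \le\ \frac{2hm_k}R.$$

A long task that $\mathcal S$ runs at speed $v$ at time $z$ contributes at most $2v/(Rs_k)$. Since $M_k^+$ has total speed at most $6m_ks_k$, long tasks contribute at most $12m_k/R$. The total is at most $m_k/20$.

*Reject* a batch of class $k$ if the left endpoint of its slot lies in at least $m_k/2$ other slots of that class. Conditioned on the batch's own choices, this count is a sum $Z$ of independent indicators with mean at most $m_k/20$. The Chernoff bound $\Pr[Z\ge a]\le(e\,\mathbb E[Z]/a)^a$, for $a\ge\mathbb E[Z]$, shows that the batch is rejected with probability at most $(e/10)^{m_k/2}\le e^{-m_k/2}$.

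The batches of class $k$ have expected total size at most $12m_ks_kT$, with at most $6m_ks_kT$ from each kind. So the expected rejected size over all classes is at most

$$\sum_{k\ge1}12m_ke^{-m_k/2}s_kT\ \le\ 9\theta T.$$

Fix an outcome that meets this bound, and send the rejected tasks to $M_0$. The stall time on $M_0$ will be at most $18T$.

At most $\lceil m_k/2\rceil$ accepted slots of class $k$ contain any one point, since otherwise the last of them to start would have been rejected. Greedy interval coloring assigns them to the $\lceil m_k/2\rceil$ machines of $M_k\setminus\Pi_B$, with disjoint slots on each machine. Make each of these machines a pool. By Lemma 5, these pools never stall.

*Counting visits.* Each task of job $j$ sent to $M_0$ or to some $\Pi_B$ becomes a batch by itself, with slot $I_j$. By (5) or by shortness, it takes time at most $L_j\le R|I_j|$ on its pool. This completes the plan, and its execution has length $O(RT)$.

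Break ties in the list by job. In each of the pools $M_0$ and $\Pi_B$, the batches of a job are then consecutive, so the job visits each machine at most once.

On any other machine, say of class $k\in B$, the batches of job $j$ have disjoint slots inside its window. All but at most one of these slots have length at least $u_BL_j/(Rs_k)\ge L_j/(2^gR)$. So $j$ makes at most $2^gR+1$ visits. ∎

*Proof of Theorem 4.* Let $R^*=O(\log K)$ be the value of $R$ for $g=1$. Every other $g$ gives $R\le R^*$.

If $b\ge(R^*+1)^2$, take $g=\lfloor\frac12\log b\rfloor$. Then $2^gR+1\le\sqrt b\,(R^*+1)\le b$. Also $\beta=O(1+x)$, so $R=O(\log(2+x))$. Lemmas 9 and 4 give the result.

Otherwise, $\log(b+1)=O(\sqrt K)$, so $x=\Omega(\sqrt K)$ and $\log(K+2)=O(\log(2+x))$. The permutation schedule of Theorem 3 then suffices. ∎

## VII. Conclusions and Future Work

This paper determines the worst-case cost of scheduling precedence-constrained jobs one at a time on related machines. The cost is $\Theta(\log\log(4+m/D))$. Thus, $D=\Omega(m)$, the range in which S-PC has a constant ratio, is the only range in which any algorithm producing permutation schedules can guarantee one. To go beyond it, an algorithm must let jobs return to the same machine $(m/D)^{\Omega(1)}$ times. The same arguments give a tight $\Theta(\log\log m)$ bound on the power of preemption.

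We have not determined the leading constants, and those in our upper bounds are large. It would be interesting to know whether the lower bound $(1-o(1))\ln\ln\rho$ is asymptotically exact. Our results also do not determine the best ratio achievable in polynomial time. They do show that restricting an algorithm to permutation schedules, or forbidding preemption, changes that ratio by at most a factor $O(\log\log\rho)$.
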